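# General Procedures Leading to Correlated Equilibria Period by Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart and Mas-Colell [2000] and Cahn [2004] show that simple regret-based procedures drive the *empirical* distribution of play to the set of correlated equilibria. This says nothing about the play at a given date, whose distribution need not approach that set. We prove that it does so, in every finite game and at a polynomial rate, once the players give enough weight to recent periods. Let period $t$ enter the regrets with weight $t^{-a}$. For regret matching any $0<a<1/5$ suffices, and with suitable inertia the time needed is polynomial in the numbers of players and actions. For smooth procedures any $0<a<1/2$ suffices. These include matching of squared regrets and, up to its usual smoothing error, conditional smooth fictitious play. The exponent $1/2$ is critical: for every $a>1/2$ the result fails for a smooth procedure in a three-player game. The players use no communication and no common randomization, and the process need not be ergodic.

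## 1. Introduction

Consider a finite game with $n$ players. Player $i$ has a set $S^i$ of at most $m$ actions and a payoff function $u^i:S\to[0,1]$, where $S:=\prod_i S^i$. Write $\Delta S$ for the set of distributions on $S$. The game is played at dates $t=1,2,\dots$. The profile played at date $t$ is $s_t$, and $h_t$ is the history through that date. We ask whether simple adaptive behavior can make the play *at each late date* an equilibrium of the one-shot game.

### 1.1. Correlated Equilibria

For a profile $s$ and actions $j\ne k$ of player $i$, put
$$A^i(s)(j,k):=1_{\{s^i=j\}}\left[u^i(k,s^{-i})-u^i(s)\right].$$
Extend $A^i$ linearly to $\Delta S$. A distribution $x$ is a *correlated $\varepsilon$-equilibrium* if no coordinate of any $A^i(x)$ exceeds $\varepsilon$. The case $\varepsilon=0$ is the notion of Aumann [1974].

Three different distributions might converge to the set of correlated equilibria.

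The first is the *empirical distribution* of $s_1,\dots,s_t$. It is the subject of Foster and Vohra [1997], Fudenberg and Levine [1999], Hart and Mas-Colell [2000, 2001] (henceforth **[HM1]** and **[HM2]**), Cahn [2004], and Blum and Mansour [2007]. The recent fast rates, such as those of Anagnostides et al. [2022] and Tsuchiya, Luo and Ito [2026], also concern time averages.

The second is the conditional distribution of $s_t$ given $h_{t-1}$. It is a product distribution, so it is a correlated equilibrium only if it is a Nash equilibrium. Regret-based procedures are known to achieve this in special classes, such as zero-sum and potential games (Paes Leme, Piliouras and Schneider [2024]; Anagnostides et al. [2025]; Li and Huang [2026]). In general games no uncoupled procedure can achieve it in time polynomial in $n$ (Babichenko and Rubinstein [2017]).

The third is the *period distribution*
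$$x_t(s):=\Pr(s_t=s).$$
This is what one would observe at date $t$ across many independent groups playing the same game. If $x_t$ is a correlated equilibrium, then the procedure, run up to the known date $t$, is a correlation device in Aumann's sense. The period distribution is the subject of this paper.

### 1.2. Regrets

In the procedures of [HM1] and Cahn [2004], a player keeps the average $D^i_t$ of the vectors $A^i(s_1),\dots,A^i(s_t)$, called his regrets. He leaves his current action with probabilities determined by them. We change only the averaging: period $t$ enters with a weight $\beta_t$ that may exceed $1/t$. With $\beta_t=t^{-a}$ a player remembers about $t^a$ periods.

In Section 3 we show that, under regret matching with $0<a<1/5$, the period distribution converges to the set of correlated equilibria in every game. The same holds for a general class of procedures, each with its own target set. With the classical weights $1/t$ the statement is false. In Section 4 we find the critical memory for smooth procedures, which is $\sqrt t$.

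With a public lottery the players could obtain such convergence by replaying a random past period. Our point is that adaptive players obtain it with no such arrangement. The noise in their own actions is enough.

The proof starts from the property that Cahn isolates: a single period has only a small effect on later behavior. He uses it to bound regrets. We use it to show that one period can be *repeated* at little cost in likelihood. A repetition delays the rest of the play by one date, and it can be hidden at any of a large number of dates. Hence $x_t$ changes very little over the span of a player's memory, and so it inherits the small regrets of the average.

The closest earlier work we know concerns smooth fictitious play with a fixed discount factor. Fudenberg and Levine [2014] study its consistency, and Benaïm, Hofbauer and Hopkins [2009] use its ergodicity. An argument through ergodicity must wait for the process to move between its attractors, and it yields neither a polynomial bound nor the weights $t^{-a}$. Our comparison of consecutive dates is related to the zero–two law of Ornstein and Sucheston [1970]. Inserting a step at a random place recalls Kesten's [1963] ratio limit argument.

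## 2. Preliminaries

### 2.1. The Procedures

Throughout, the weights satisfy

**(W)** $\beta_1=1$, $\beta_t$ is nonincreasing, and $t\beta_t$ is nondecreasing.

Examples are $t^{-a}$ for $0<a\le 1$, and $\max\{\beta,1/t\}$ for a constant $\beta\in(0,1)$. Condition (W) gives
$$\beta_t\ge 1/t,\qquad \beta_\sigma\le2\beta_t\ \text{ for }\sigma\ge t/2,\qquad 0\le\beta_t-\beta_{t+1}\le\beta_{t+1}/t. \tag{2.1}$$
The regrets of player $i$ evolve by
$$D^i_t=(1-\beta_t)D^i_{t-1}+\beta_tA^i(s_t). \tag{2.2}$$
They lie in the cube $K^i$ of vectors with coordinates in $[-1,1]$. Write $D:=(D^i)_i$, $A:=(A^i)_i$ and $K:=\prod_iK^i$. The norm $\|\cdot\|$ is the maximum norm.

A *procedure* specifies a potential $P^i$ and a number $\mu^i>0$ for each player. Put
$$\pi^i(j,k;D^i):=\frac{1}{\mu^i}\frac{\partial P^i(D^i)}{\partial D^i(j,k)}\quad(k\neq j),\qquad \pi^i(j,j;D^i):=1-\sum_{k\ne j}\pi^i(j,k;D^i).$$
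We require:

**(P1)** $P^i$ is convex, differentiable and nondecreasing in each coordinate, and $\nabla P^i$ is Lipschitz on $K^i$.

**(P2)** $\pi^i(j,j;\cdot)>0$ on $K^i$ for every $j$.

Given $h_t$, the players choose independently, and player $i$ draws $s^i_{t+1}$ from $\pi^i(s^i_t,\cdot\,;D^i_t)$. For $\beta_t=1/t$ these are the procedures of Cahn [2004, Section 4] that have a convex potential. A procedure has *full support* if all the $\pi^i(j,k;\cdot)$ are positive on $K^i$.

The *target set* of a procedure is the compact convex set
$$\mathcal E:=\{x\in\Delta S:\ P^i(A^i(x))\le P^i(0)\text{ for all }i\}.$$
*Regret matching* is the case $P^i(D)=\frac12\sum_{j\ne k}[D(j,k)]_+^2$. Its target set is exactly the set of correlated equilibria.

A *start* is a date $t_0\ge1$ together with a state $(s_{t_0},D_{t_0})\in S\times K$. The usual start has $t_0=1$ and $D_1=A(s_1)$. Allowing all starts lets us condition on any history. The letter $C$ denotes constants that may change from line to line. They may depend on the procedure, but never on the weights, the start or the date.

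### 2.2. The Weighted Regrets

We first show that the weighted regrets become small. The argument freezes the transition probabilities for a while, as in [HM1] and Cahn [2004].

**Lemma 2.1.** *Let $\gamma=1/5$. If the procedure has full support, $\gamma$ may instead be any fixed number in $[1/5,1)$. There is a constant $C_0$ such that, for all $t\ge t_0$ and all $i$,*
$$\mathrm E\,P^i(D^i_t)-P^i(0)\le\left[P^i(D^i_{t_0})-P^i(0)\right]_+\prod_{\sigma=t_0+1}^t(1-\beta_\sigma)+C_0\beta_t^\gamma .$$

**Proof.** Call the left side $\rho_t$. We use induction on $t$, the case $t=t_0$ being clear. For $t>t_0$ put
$$\beta:=\beta_t,\qquad w:=\lfloor\beta^{-(1-\gamma)/2}\rfloor,\qquad r:=t-w.$$
Then $1\le w\le\lfloor t^{2/5}\rfloor\le t/2$. By (2.1), the regrets move by at most $4\beta$ per period after date $r$.

Suppose $r<t_0$. Then $\|D_t-D_{t_0}\|\le4\beta w$, and the product in the statement is at least $1-2\beta w$. Since $\beta w\le\beta^\gamma$, the claim holds for large $C_0$.

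Suppose now $r\ge t_0$. Convexity gives $\nabla P^i(D^i)\cdot D^i\ge P^i(D^i)-P^i(0)$. Expanding $P^i$ along (2.2), we get
$$\rho_t\le(1-\beta)\rho_{t-1}+\beta\,\mathrm E\left[\nabla P^i(D^i_{t-1})\cdot A^i(s_t)\right]+C\beta^2. \tag{2.3}$$

Condition on $h_r$. Let $\hat s$ start from $s_r$ and move with all regrets frozen at $D_r$. Its transition probabilities differ from the true ones by at most $C\beta w$. So the two processes can be coupled to agree at date $t$ with probability at least $1-C\beta w^2$.

Let $\Pi:=\pi^i(\cdot,\cdot\,;D^i_r)$. The coordinates of $\hat s$ are independent Markov chains, and therefore
$$\mathrm E\left[\nabla P^i(D^i_r)\cdot A^i(\hat s_t)\mid h_r\right]=\mu^i\sum_j(\Pi^{w+1}-\Pi^w)(s^i_r,j)\ \mathrm E\left[u^i(j,\hat s_t^{-i})\mid h_r\right].$$
By (P2), $\Pi=cI+(1-c)\tilde\Pi$ for a constant $c\in(0,1/2]$ and a stochastic matrix $\tilde\Pi$. The sum is thus at most the total variation distance between the binomial laws $B(w,1-c)$ and $B(w+1,1-c)$, which is at most $Cw^{-1/2}$. Under full support the sum decays geometrically in $w$. In either case it is at most $C\beta^\gamma$.

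Since $\beta w^2\le\beta^\gamma$, inequality (2.3) becomes $\rho_t\le(1-\beta)\rho_{t-1}+C\beta^{1+\gamma}$. Finally, (2.1) gives
$$(1-\beta)\beta_{t-1}^\gamma\le(1-\beta)\Big(1+\frac{\gamma}{t-1}\Big)\beta^\gamma\le\big(1-(1-\gamma)\beta\big)\beta^\gamma .$$
The induction closes if $C_0\ge C/(1-\gamma)$. ■

## 3. Convergence of the Period Distribution

### 3.1. Introduction

Lemma 2.1 controls a weighted average of the period distributions over about $1/\beta_t$ dates. To control $x_t$ itself we must exclude oscillations on that time scale. Individual paths may cycle forever. What we show is that the calendar gives almost no information about where on its cycle a path is.

### 3.2. Main Results of This Section

Let $p(s,D)\in\Delta S$ be the distribution of the next profile in state $(s,D)$. By (P2) there is $\kappa>0$ with
$$p(s,D)(s)\ge\kappa\qquad\text{for all }s,D. \tag{3.1}$$
Let $\alpha\in[1/2,1]$ and $L$ be such that
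$$\left\|\sqrt{p(s,D)}-\sqrt{p(s,D')}\right\|_2\le L\,\|D-D'\|^\alpha\qquad\text{for all }s,D,D'. \tag{3.2}$$
Here square roots are taken coordinatewise. *Every procedure satisfies (3.2) with $\alpha=1/2$*, because $p$ is Lipschitz and $(\sqrt y-\sqrt{y'})^2\le|y-y'|$.

**Theorem 3.1.** *Consider any finite game and any procedure satisfying (3.2). For all weights, all starts, all $t\ge4t_0$ and all $i$,*
$$P^i(A^i(x_t))\le P^i(0)+C\beta_t^{\gamma}+C\left(t^\alpha\beta_t^{3-\alpha}\right)^{-1/2},$$
*with $\gamma$ as in Lemma 2.1. In particular, if $\beta_t=t^{-a}$ with $0<a<1/5$, then under every procedure $x_t$ converges to the target set $\mathcal E$.*

**Corollary 3.2.** *Let all players use regret matching with $\beta_t=t^{-a}$, $0<a<1/5$. Then $x_t$ converges to the set of correlated equilibria. If $a=1/6$ and $\mu^i=2nm$, then for every $t\ge 4t_0$ the distribution $x_t$ is a correlated $\varepsilon_t$-equilibrium with*
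$$\varepsilon_t=C_1\,m\sqrt n\;t^{-1/60},$$
*where $C_1$ is an absolute constant.*

We have not tried to optimize the exponent $1/60$. The theorem also has a consequence for a single path of play.

**Corollary 3.3.** *Assume $\beta_t\to0$ and $t^\alpha\beta_t^{3-\alpha}\to\infty$. Fix any dates $t_1,t_2,\dots$ with $t_{k+1}\ge4t_k$. Then the empirical distribution of $s_{t_1},\dots,s_{t_k}$ converges a.s. to $\mathcal E$ as $k\to\infty$.*

### 3.3. Proof of Theorem

#### 3.3.1. Lemma

The main work is in the following lemma. It makes no use of the potentials.

**Lemma 3.4.** *For all $t\ge2t_0$,*
$$\|x_{t+1}-x_t\|_1\le C\left(t^\alpha\beta_t^{1-\alpha}\right)^{-1/2},$$
*where $C$ depends only on $\kappa$ and $L$.*

**Proof.** We may assume $t\ge4$. Put $\beta:=\beta_t$ and
$$W:=\left\lfloor\tfrac12\,t^\alpha\beta^{\alpha-1}\right\rfloor .$$
Then $1\le W\le t/2$, since $1/t\le\beta\le1$. Let $\tau$ range over $\{t-W,\dots,t-1\}$, so that $\tau\ge t/2\ge t_0$.

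To a *short path* $\omega=(s_{t_0},\dots,s_t)$ associate the *long path*
$$\iota_\tau\omega:=(s_{t_0},\dots,s_\tau,s_\tau,s_{\tau+1},\dots,s_t).$$
It ends at date $t+1$ with the same profile as $\omega$. Let $D$ and $D'$ be the regrets computed by (2.2) along $\omega$ and $\iota_\tau\omega$. For $\ell\ge0$ put
$$d_\ell:=4\beta(1-\beta)^\ell+4/t .$$

- *Step S1:* $\|D'_{\sigma+1}-D_\sigma\|\le d_{\sigma-\tau}$ for $\tau\le\sigma\le t-1$.

For $\sigma=\tau$ the difference is at most $2\beta_{\tau+1}\le4\beta$. For $\sigma>\tau$,
$$D'_{\sigma+1}-D_\sigma=(1-\beta_{\sigma+1})(D'_\sigma-D_{\sigma-1})+(\beta_{\sigma+1}-\beta_\sigma)(A(s_\sigma)-D_{\sigma-1}).$$
By (2.1) the last term has norm at most $2\beta_{\sigma+1}/\sigma\le4\beta_{\sigma+1}/t$. Hence the excess of the norm over $4/t$ is multiplied at each date by at most $1-\beta_{\sigma+1}\le1-\beta$. □

The two paths need not be possible together: a switch may have probability zero along only one of them. We therefore compare both with a third law.

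- *Step S2:* Let $\lambda,\lambda'\in\Delta S$ have $Z:=\sum_s\min\{\lambda(s),\lambda'(s)\}\ge\kappa$, and put $q:=\min\{\lambda,\lambda'\}/Z$. Under $\lambda$, the ratio $q/\lambda$ has mean $1$ and variance at most $4\kappa^{-2}\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2$. The same holds for $q/\lambda'$ under $\lambda'$.

The mean is $1$ because $q$ vanishes wherever $\lambda$ does. The variance is
$$\frac1{Z^2}\operatorname{Var}_\lambda\frac{\min\{\lambda,\lambda'\}}{\lambda}\le\frac1{\kappa^2}\,\mathrm E_\lambda\Big(1-\frac{\min\{\lambda,\lambda'\}}{\lambda}\Big)^2=\frac1{\kappa^2}\sum_{\lambda>\lambda'}\frac{(\lambda-\lambda')^2}{\lambda}.$$
Each summand is at most $4(\sqrt\lambda-\sqrt{\lambda'})^2$. □

For $\tau\le\sigma\le t-1$ put $\lambda_\sigma:=p(s_\sigma,D_\sigma)$ and $\lambda'_\sigma:=p(s_\sigma,D'_{\sigma+1})$. By (3.1) both give mass at least $\kappa$ to $s_\sigma$. So Step S2 defines a distribution $q_\sigma$. All three distributions are determined by $\tau$ and $s_{t_0},\dots,s_\sigma$. Define
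$$V_\tau(\omega):=\prod_{\sigma=\tau}^{t-1}\frac{q_\sigma(s_{\sigma+1})}{\lambda_\sigma(s_{\sigma+1})},\qquad U_\tau(\iota_\tau\omega):=\frac1{p(s_\tau,D_\tau)(s_\tau)}\prod_{\sigma=\tau}^{t-1}\frac{q_\sigma(s_{\sigma+1})}{\lambda'_\sigma(s_{\sigma+1})},$$
with $0/0:=0$. Set $U_\tau:=0$ on long paths whose profiles at dates $\tau$ and $\tau+1$ differ. We now evaluate $V_\tau$ on the actual play through date $t$, and $U_\tau$ on the actual play through date $t+1$.

- *Step S3:* $\mathrm E[f(s_t)V_\tau]=\mathrm E[f(s_{t+1})U_\tau]$ for every $f:S\to\mathbb R$.

For every short path $\omega$,
$$\Pr(\omega)V_\tau(\omega)=\Pr(s_{t_0},\dots,s_\tau)\prod_{\sigma=\tau}^{t-1}q_\sigma(s_{\sigma+1})=\Pr(\iota_\tau\omega)\,U_\tau(\iota_\tau\omega).$$
Multiply by $f$ of the common last profile and sum over $\omega$. □

Let $\bar U$ and $\bar V$ be the averages of $U_\tau$ and $V_\tau$ over the $W$ values of $\tau$.

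- *Step S4:* Both $\bar U-1$ and $\bar V-1$ have $L^2$-norm at most $CW^{-1/2}\left(\beta^{\alpha-1}+Wt^{-\alpha}\right)$.

The variable $U_\tau$ is a product of one factor for each date $r=\tau+1,\dots,t+1$. The first factor is $1_{\{s_{\tau+1}=s_\tau\}}/p(s_\tau,D_\tau)(s_\tau)$. If it vanishes, take the later factors to be $1$.

The factor of date $r$ is determined by $h_r$. Given $h_{r-1}$, it has mean $1$ and standard deviation at most $v_{r-\tau}$, where by Steps S1 and S2 and (3.2)
$$v_1:=\kappa^{-1/2},\qquad v_{\ell+2}:=(2L/\kappa)\,d_\ell^{\,\alpha}\quad(0\le\ell<W).$$
We have $\sum_{\ell<W}d_\ell\le6$ and $1\le2\alpha\le2$. Also $1-(1-\beta)^\alpha\ge\alpha\beta$. Hence
$$\sum_\ell v_\ell^2\le C,\qquad \sum_\ell v_\ell\le C\left(\beta^{\alpha-1}+Wt^{-\alpha}\right). \tag{3.3}$$

Let $U_{\tau,r}$ be the product of the factors through date $r$, with $U_{\tau,r}=1$ for $r\le\tau$. It is a martingale in $r$, and
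$$\mathrm E\,U_{\tau,r}^2\le\prod_\ell(1+v_\ell^2)\le C.$$
So its increment at a date $r>\tau$ has $L^2$-norm at most $Cv_{r-\tau}$.

The average of these martingales over $\tau$ is a martingale that goes from $1$ to $\bar U$ in $W+1$ steps. By the triangle inequality, each of its increments has $L^2$-norm at most $(C/W)\sum_\ell v_\ell$. The increments are orthogonal, so (3.3) gives the bound for $\bar U$.

The same argument applies to $\bar V$. Its factor at date $r=\tau+1,\dots,t$ has conditional mean $1$ and conditional standard deviation at most $v_{r-\tau+1}$. □

- *Step S5:* Conclusion.

Average Step S3 over $\tau$. For $|f|\le1$ this gives
$$|\mathrm Ef(s_{t+1})-\mathrm Ef(s_t)|\le\mathrm E|\bar U-1|+\mathrm E|\bar V-1| .$$
By Step S4 and the choice of $W$, the right side is at most $C(t^\alpha\beta^{1-\alpha})^{-1/2}$. ■

#### 3.3.2. Proof of Theorem 3.1

Put $e_\sigma:=A(x_\sigma)-\mathrm ED_\sigma$, so that $\|e_\sigma\|\le2$. By (2.2),
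$$e_{\sigma+1}=(1-\beta_{\sigma+1})\left(e_\sigma+A(x_{\sigma+1})-A(x_\sigma)\right).$$
Let $\beta:=\beta_t$. For $t/2\le\sigma<t$ we have $\sigma\ge2t_0$ and $\beta_\sigma\ge\beta_{\sigma+1}\ge\beta$. Lemma 3.4 then gives
$$\|e_{\sigma+1}\|\le(1-\beta)\|e_\sigma\|+C(t^\alpha\beta^{1-\alpha})^{-1/2}.$$
Note that
$$(1-\beta)^{\lfloor t/2\rfloor}\le\frac{C}{t\beta}\le C(t^\alpha\beta^{3-\alpha})^{-1/2}. \tag{3.4}$$
Iterating from $\sigma=\lceil t/2\rceil$, we obtain
$$\|A(x_t)-\mathrm ED_t\|\le C(t^\alpha\beta^{3-\alpha})^{-1/2}, \tag{3.5}$$
where $C$ depends only on $\kappa$ and $L$.

Since $P^i$ is convex and Lipschitz on $K^i$,
$$P^i(A^i(x_t))\le\mathrm E\,P^i(D^i_t)+C\|e_t\| .$$
Now apply (3.5) and Lemma 2.1, bounding the product in that lemma by (3.4). This proves the inequality.

For $\alpha=1/2$ the last error term is $C(t\beta_t^5)^{-1/4}$. Both error terms tend to zero when $\beta_t=t^{-a}$ with $0<a<1/5$. So every limit point of $x_t$ lies in $\mathcal E$. ■

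#### 3.3.3. Proofs of the Corollaries

**Proof of Corollary 3.2.** Only the explicit bound needs proof. With $\mu^i=2nm$, each player switches with probability at most $1/(2n)$, so we may take $\kappa=1/2$. Moreover
$$\|p(s,D)-p(s,D')\|_1\le\sum_i\frac{2m}{\mu^i}\|D-D'\|=\|D-D'\|.$$
So (3.2) holds with $\alpha=1/2$ and $L=1$, and the right side of (3.5) is an absolute constant times $t^{-1/24}$.

In the proof of Lemma 2.1 take $c=1/2$. Each constant there is at most an absolute multiple of $m^2$ or of $\mu^i$. Hence $P^i(\mathrm ED^i_t)\le \mathrm E\,P^i(D^i_t)$ is at most an absolute constant times $nm^2t^{-1/30}$. Every coordinate of $\mathrm ED^i_t$ is at most $\sqrt{2P^i(\mathrm ED^i_t)}$, and the bound follows. ■

**Proof of Corollary 3.3.** Apply Theorem 3.1 with start date $t_k$. The conditional distribution of $s_{t_{k+1}}$ given $h_{t_k}$ approaches $\mathcal E$, uniformly over histories. Since $\mathcal E$ is convex, so does the average of these conditional distributions. By the strong law for bounded martingale differences, this average differs from the sampled empirical distribution by $o(1)$ a.s. ■

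### 3.4. Counterexample

We show that the classical weights do not suffice. The game is that of Jordan [1993], with the actions relabeled. The cycle is the one followed by fictitious play; see Gaunersdorfer and Hofbauer [1995].

**Example 3.5.** *There are three players $i=0,1,2$ (mod 3), each with actions $\pm1$. Player $i$ gets $1$ if $s^i\ne s^{i-1}$, and $0$ otherwise.*

Put $\delta^i_t:=D^i_t(-,+)-D^i_t(+,-)$. Then
$$\delta^i_t=(1-\beta_t)\delta^i_{t-1}-\beta_ts^{i-1}_t. \tag{3.6}$$
The relabeling $J(y_0,y_1,y_2):=(-y_1,-y_2,-y_0)$ is a symmetry of the game, of order six. Let $g:=(1+\sqrt5)/2$.

**Claim.** *Let all players use regret matching with $\beta_t=1/t$. There is a start from which, for infinitely many $t$, the distribution $x_t$ is not a correlated $\frac12$-equilibrium.*

**Proof.** Start at a large date $t_0$ with profile $(+,-,-)$ and $\delta_{t_0}=(g^{-2},0,-g^{-1})$. Give player $i$ regret $-|\delta^i_{t_0}|$ from his current action and regret $0$ from his other action.

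By Lemma 2.1, the expected square of each positive regret is at most $Ct^{-1/5}$ for all $t\ge t_0$. So some regret exceeds $t^{-1/20}$ at date $t$ with probability at most $Ct^{-1/10}$. Sum this bound over a grid of dates that begins at $t_0$ and has spacing $\lceil t^{19/20}\rceil$ at $t$. The sum is $O(t_0^{-1/20})$, and between grid points the regrets move by $O(t^{-1/20})$. Hence, with probability at least $0.9$, all regrets are at most $Ct^{-1/20}$ at all dates $t\ge t_0$. We work on this event.

A player leaves an action only if his regret from it is positive, and that regret keeps its sign until he returns. So $s^i_t=-1$ implies $D^i_t(+,-)\ge0$, and hence $\delta^i_t\le Ct^{-1/20}$. The case $s^i_t=+1$ is symmetric. With $G_t:=t\delta_t$ we therefore have
$$G^i_t=G^i_{t-1}-s_t^{i-1},\qquad s^i_t=\operatorname{sign}G^i_t\ \text{ whenever }|G^i_t|>Ct^{19/20}.$$

Suppose that at a date $T$ we have $G^0=Y$, $|G^1|\le1$ and $G^2=-X$, with $T/4\le X,Y\le T$. Let $T'$ be the next date at which $G^2\ge0$. While $G^0>T/8$, player $0$ plays $+$, so $G^1$ falls by one per period. After $O(T^{19/20})$ periods player $1$ plays $-$, and from then on $G^2$ rises by one per period. Player $2$ plays $-$, and $G^0$ rises, except possibly in the last $O(T^{19/20})$ periods before $T'$. In particular $G^0$ does stay above $T/8$.

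After relabeling by $J$, the state at $T'$ has the same form, with
$$(T',X',Y')=(T+X,\ X+Y,\ X)+O(T^{19/20}).$$
The linear map here has eigenvalues $g$, $1$ and $-1/g$. The vector $(1,g^{-1},g^{-2})$ is an eigenvector for $g$. The errors, divided by $g^k$ at stage $k$, are summable. So for large $t_0$, induction gives
$$(T_k,X_k,Y_k)=g^k\left[t_0\,(1,g^{-1},g^{-2})+O(t_0^{19/20})\right]\qquad\text{for all }k.$$

Thus at the deterministic date $\lfloor t_0g^{k+1/2}\rfloor$ the profile is $J^{-k}(+,-,-)$, with probability at least $0.9$. At this profile one coordinate of $A$ equals $1$. That coordinate of $A(x_t)$ is at least $0.8$. ■

## 4. Smooth Procedures and the Critical Memory

### 4.1. Introduction

How long may the players' memory be? Heuristically, when play follows a cycle, period $t$ adds a variance of order $\beta_t^2$ to the position along it. The position should be forgotten if these variances add up to infinity, and remembered otherwise. This suggests the critical weight $t^{-1/2}$. We prove that this is the critical exponent for smooth procedures. The positive half holds in every game, however complicated the dynamics.

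### 4.2. Main Results of This Section

Call a procedure *smooth* if every function $\sqrt{\pi^i(j,k;\cdot)}$ is Lipschitz on $K^i$. Every procedure with full support is smooth. So is *squared-regret matching*, where
$$P^i(D)=\tfrac13\sum_{j\ne k}[D(j,k)]_+^3$$
and the switching probabilities are proportional to the squares of the positive regrets. Its target set is exactly the set of correlated equilibria.

**Theorem 4.1.** *Consider any finite game and any smooth procedure. For all starts, all $t\ge4t_0$ and all $i$,*
$$P^i(A^i(x_t))\le P^i(0)+C\beta_t^\gamma+\frac{C}{\beta_t\sqrt t}.$$
*Hence $x_t$ converges to $\mathcal E$ whenever $\beta_t\to0$ and $t\beta_t^2\to\infty$. In particular this holds for $\beta_t=t^{-a}$ with $0<a<1/2$.*

**Theorem 4.2.** *Let $\varepsilon>0$. In the game of Example 3.5 there is a procedure with full support whose target set consists of correlated $\varepsilon$-equilibria, and which has the following property. For any weights with $\sum_t\beta_t^2<\infty$, there is a start from which no $x_t$ with $t>t_0$ is a correlated $\frac15$-equilibrium. In particular this holds for $\beta_t=t^{-a}$ with $1/2<a\le1$.*

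### 4.3. Proof of Theorem 4.1

Each coordinate of $\sqrt{p(s,D)}$ is a product of bounded Lipschitz functions of $D$. So (3.2) holds with $\alpha=1$, and Theorem 3.1 applies. ■

### 4.4. Proof of Theorem 4.2

The procedure will be a form of smooth fictitious play. Its cycling in Jordan's game was studied by Benaïm and Hirsch [1999], and the tracking of a cycle by an urn process by Benaïm and Hirsch [1995]. We choose the smoothing so that the cycle can be computed.

Let $\varphi$ be an odd, nondecreasing $C^\infty$ function with $\varphi=1$ on $[1,\infty)$. Fix $b\in[0.9,1)$ and a small $\nu>0$ with $1-b+\nu\le\varepsilon$. Let $\mu^i=1$ and
$$P^i(D)=\frac{D(-,+)+D(+,-)}2+\frac b2\int_0^{D(-,+)-D(+,-)}\varphi\Big(\frac{r}{b\nu}\Big)\,dr .$$
Put $y_t:=\delta_t/b$. Whatever his current action, player $i$ next plays $+$ with probability $\frac12(1+b\varphi(y^i_t/\nu))$. So (P1) and (P2) hold, with full support.

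Let $M$ and $M'$ be the larger and the smaller coordinate of $D\in K^i$. Then
$$2P^i(D)\ge(1+b)M+(1-b)M'-\nu .$$
Since $M'\ge-1$, the inequality $P^i(D)\le P^i(0)=0$ implies $M\le\varepsilon$. So the target set is as claimed.

By (3.6),
$$y_{t+1}=y_t+\beta_{t+1}\left(F(y_t)+\xi_{t+1}\right),\qquad F^i(y):=-\varphi(y^{i-1}/\nu)-y^i, \tag{4.1}$$
where the $\xi_{t+1}$ are bounded martingale differences. The field $F$ commutes with $J$.

- *Step N1:* For small $\nu$, the equation $\dot y=F(y)$ has a periodic solution $\bar y$ whose nontrivial multipliers lie inside the unit circle.

Start at $(Y,-\nu,-X)$, with $(X,Y)$ near $(g^{-1},g^{-2})$. As long as $y^0\ge\nu$,
$$y^1(r)=-1+(1-\nu)e^{-r},\qquad y^2(r)=1-(1+X)e^{-r}.$$
So $y^2$ reaches $\nu$ at the time $R$ with $e^{-R}=(1-\nu)/(1+X)$.

The coordinate $y^0$ increases until $y^2=-\nu$, and the remaining time is $O(\nu)$. So $y^0\ge\nu$ does hold on $[0,R]$. Integrating its equation gives $y^0(R)=1-(1-Y)e^{-R}-c_\nu$, where
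$$c_\nu:=\int_0^\infty e^{-r}\Big[1+\varphi\Big(\frac{1-(1-\nu)e^r}{\nu}\Big)\Big]dr=O(\nu)$$
does not depend on $(X,Y)$. Therefore $Jy(R)=(Y',-\nu,-X')$, with
$$X'=1-c_\nu-\frac{(1-\nu)(1-Y)}{1+X},\qquad Y'=1-\frac{(1-\nu)^2}{1+X}.$$

As $\nu\to0$ this map converges in $C^1$ to $(X,Y)\mapsto(X+Y,X)/(1+X)$. The limit map fixes $(g^{-1},g^{-2})$, and its derivative there has eigenvalues $g^{-1}$ and $-g^{-2}$. So for small $\nu$ there is a nearby fixed point with eigenvalues inside the unit circle. Since $J^6$ is the identity, the orbit of this point is periodic. Its return map is the sixth iterate of the map above. □

- *Step N2:* For every $r$, the product distribution in which $s^i$ has mean $b\varphi(\bar y^i(r)/\nu)$ has a regret of at least $b/4$.

By symmetry it suffices to consider the arc computed in Step N1. There the three means are $b$, $-b$ and some $z\in[-b,b]$. The regret of player $2$ from $-$ to $+$ is $b(1-z)/2$. The regret of player $0$ from $+$ to $-$ is $(1+b)z/2$. The first is at least $b/4$ if $z\le1/2$, and the second is at least $b/4$ otherwise. □

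- *Step N3:* Let $\eta>0$, and start with $y_{t_0}=\bar y(0)$. Put $r_t:=\sum_{\sigma=t_0+1}^t\beta_\sigma$. If $t_0$ is large, then $\Pr(\|y_t-\bar y(r_t)\|>\eta)\le\eta$ for every $t\ge t_0$.

We use the standard theorem on asymptotic phase (Guckenheimer [1975]; Hirsch, Pugh and Shub [1977]). Let $\Phi$ be the flow of $F$ and $T_*$ the period of $\bar y$. By Step N1, there are $c>0$ and a smooth map $\theta$ from a neighborhood of the cycle to $\mathbb R/T_*\mathbb Z$ such that $\theta(\bar y(r))=r$, $\nabla\theta\cdot F=1$, and
$$\|\Phi_r(y)-\bar y(\theta(y)+r)\|_2\le Ce^{-cr}\|y-\bar y(\theta(y))\|_2\qquad(r\ge0).$$
For large $R_*$, put
$$\Psi(y):=\int_0^{R_*}\|\Phi_r(y)-\bar y(\theta(y)+r)\|_2^2\,dr .$$
This function is smooth, vanishes exactly on the cycle, and satisfies $\nabla\Psi\cdot F\le0$. Shrink the neighborhood if necessary. Choose $v>0$ so small that $\{\Psi\le2v\}$ is compact and $\|y-\bar y(\theta(y))\|\le\eta/2$ on it.

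Let $B:=\sum_{t>t_0}\beta_t^2$, and stop the process when $\Psi(y_t)$ first exceeds $v$. For large $t_0$, all steps up to then lie in $\{\Psi\le2v\}$. By (4.1), before stopping,
$$\mathrm E[\Psi(y_{t+1})\mid h_t]\le\Psi(y_t)+C\beta_{t+1}^2 .$$
So the process is ever stopped with probability at most $CB/v$.

Also, before stopping,
$$\theta(y_{t+1})-\theta(y_t)=\beta_{t+1}+\beta_{t+1}\nabla\theta(y_t)\cdot\xi_{t+1}+O(\beta_{t+1}^2).$$
Thus, modulo $T_*$, the difference $\theta(y_t)-r_t$ is the sum of a martingale with variance $O(B)$ and a term $O(B)$. Since $B\to0$ as $t_0\to\infty$, Chebyshev's inequality completes the step. □

Such a start exists: take $D^i(-,+)=\min\{\delta^i,0\}$ and $D^i(+,-)=\min\{-\delta^i,0\}$, with $\delta=b\bar y(0)$.

The numbers $r_t$ are deterministic, and the choice probabilities are Lipschitz in $y$. By Step N3, $x_{t+1}$ is therefore within $C\eta$ of the product distribution of Step N2 at $r=r_t$. Since $b/4>1/5$, a small $\eta$ proves the theorem. ■

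### 4.5. Conditional Smooth Fictitious Play

Cahn [2004, Section 4.5] gives a version of Fudenberg and Levine's conditional smooth fictitious play that needs no eigenvectors. With entropy smoothing of size $\nu$, its potential is
$$P^i(D)=\nu\sum_j\log\Big(1+\sum_{k\ne j}e^{D(j,k)/\nu}\Big),$$
and any $\mu^i\ge1$ may be used. The procedure has full support. Moreover $P^i(0)\le\nu m\log m$, and $P^i(D)$ is at least the largest coordinate of $D$. Theorem 4.1 therefore yields the following.

**Proposition 4.3.** *Let all players use conditional smooth fictitious play with $\beta_t=t^{-a}$, $0<a<1/2$. Then for every $\gamma<1$ and all $t\ge4t_0$, the distribution $x_t$ is a correlated $\varepsilon_t$-equilibrium with*
$$\varepsilon_t=\nu m\log m+O\left(t^{-a\gamma}+t^{a-1/2}\right).$$

For $a=1/4$ the second term is $t^{-1/4+o(1)}$.

Two questions remain open.

- Theorems 4.1 and 4.2 leave out the exponent $a=1/2$ itself. For smooth procedures with $\beta_t\to0$, is $\sum_t\beta_t^2=\infty$ sufficient?
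- Regret matching is not smooth. We have shown convergence for $a<1/5$, and failure from a suitable start for $a=1$. Is its critical exponent also $1/2$?
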